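# On Pruning and Marking in Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neighborhood trees limit redundancy in message passing by discarding every walk that is more than $k$ steps longer than a shortest path. They separate some vertices that the Weisfeiler-Leman algorithm cannot, but their expressivity is not monotone in $k$. We ask whether it converges as $k$ grows, and to what. We show that the limit is exactly *node marking*, the technique underlying subgraph GNNs. On graphs with $n$ vertices, the limit is reached with redundancy $O(n\log^2 n)$, and redundancy $\Omega(n)$ is necessary. Two pruned levels at the bottom of the tree suffice, while one does not. The result rests on a convergence theorem for color refinement in which vertices do not retain their previous color. Although its partitions need not become finer, they have period at most two after $O(n\log^2 n)$ iterations, for every undirected graph and every initial coloring.

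## 1 Introduction

A message passing neural network (MPNN) embeds a vertex by processing its unfolding tree, and is therefore at most as expressive as the Weisfeiler-Leman algorithm (1-WL) [12, 16]. Two apparently opposite modifications overcome this bound. Subgraph GNNs *add* information: they mark a vertex and run an MPNN on the marked graph [17, 18]. Bause et al. [1] *remove* information: their $k$-redundant neighborhood tree ($k$-NT) keeps only the walks whose length exceeds the distance between their endpoints by at most $k$. Their architecture DAG-MLP canonizes these trees bottom-up.

The power of marking is well understood, whereas the power of pruning is known mainly through examples. If the height is fixed and $k$ grows, eventually nothing is pruned and we return to 1-WL [1, 2]. We consider the other order of limits, in which the trees have their full height.

> *Does the expressivity of $k$-NTs converge as $k$ grows, and if so, what is its limit?*

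Neither part is evident. Increasing $k$ can make two distinguishable vertices indistinguishable. Moreover, a $k$-NT agrees with the unfolding tree down to depth $k$, so the effect of pruning moves ever further from the root. On the way up, canonization combines the children of a node only with the node's input attribute. Distinctions made at one level can thus be lost at the next.

**Our contribution.** We prove that, for $k\ge k_0(n)=O(n\log^2 n)$, the $k$-NTs of any height at least $k+2$ distinguish exactly the same vertices and graphs as node marking. To our knowledge, this is the first exact characterization of neighborhood trees in a regime where pruning takes place. The height $k+2$ is optimal, and the bound on $k$ is optimal up to a factor of $O(\log^2 n)$.

For the proof we show that tree canonization, viewed as an iteration on vertex partitions, always reaches period at most two. A short energy argument bounds the number of iterations by $O(nm)$ for graphs with $m$ edges. Our main technical result improves this to $O(n\log^2 n)$ by an arithmetic argument.

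## 2 Related Work

**Table 1:** Expressivity of $k$-NTs of height $i$ on graphs with at most $n$ vertices.

| Parameters | Expressivity | Reference |
|---|---|---|
| $i\le k$ | $i$ iterations of 1-WL | [1, 2] |
| $k=1$, $i=\infty$ | incomparable to 1-WL on node level | [1] |
| all $i$ and $k$ | at most node marking | Theorem 1, cf. [18] |
| $k\ge k_0(n)$, $i\ge k+2$ | **exactly node marking** | Theorem 1 |
| $k\le (n-15)/4$ | strictly below node marking | Proposition 7 |

Neighborhood trees were introduced for GNNs [1] and for approximating the graph edit distance [2]. Bause et al. [1] compare them with 1-WL by examples. In particular, they observe that height $k+2$ separates a hexagon from two triangles. We show that, for large $k$, this height separates every pair that node marking separates. RFGNN [4] and PathNNs [11] also prune unfolding trees, but use paths instead of nearly shortest walks.

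Marking the root in its computation tree is the idea of ID-GNN [17]. Node-based subgraph GNNs are bounded by 3-WL [6, 14], and Zhang et al. [18] determined their hierarchy. They also showed that a mark determines the distances to the marked vertex, which is the reason for the easy direction of our theorem. Node marking has been characterized by homomorphism counts [15, 19]. These results concern models that receive the mark as input. Our task is to reconstruct it from a tree that carries neither marks nor distance labels.

Color refinement stabilizes within $n-1$ iterations, which is tight [9]. For the 2-dimensional algorithm, matrix algebras yield the bounds $O(n\log n)$ [10] and, recently, $O(n)$ [5]. These arguments use a chain of successively finer partitions, which our iteration does not produce. Period two is a classical phenomenon for threshold networks with symmetric weights [7], where it can be proved by an energy function [8]. Our $O(nm)$ bound follows that strategy, with partitions as states. The near-linear bound borrows a principle from number theory that appears in the work of Pólya [13] and Bombieri and Pila [3]: a slowly varying analytic function with many values of small denominator satisfies a polynomial relation at those points.

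## 3 Preliminaries

**Graph theory.** Graphs $G=(V,E,\mu)$ are finite, simple and undirected, with arbitrary vertex attributes $\mu$. We write $N(u)$ for the neighbors of $u$ and $A$ for the adjacency matrix. Since $A$ is symmetric, it is injective on its range $\operatorname{ran}A$. The indicator vector of a set $C$ is $\mathbf 1_C$, that of a vertex $u$ is $e_u$, and $\mathbf 1=\mathbf 1_V$.

The *space* of a partition of $V$ consists of the vectors in $\mathbb R^V$ that are constant on its classes. These *partition spaces* are precisely the subspaces that contain $\mathbf 1$ and are closed under entrywise products. In particular, they are closed under intersection. A partition is *equitable* if its space is $A$-invariant.

**Weisfeiler-Leman and node marking.** In each iteration, 1-WL replaces the color of a vertex by the pair consisting of this color and the multiset of its neighbors' colors. Two vertices have equal colors in all iterations if and only if they share a class in some equitable partition refining the initial coloring.

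Let $v\in V(G)$ and $w\in V(H)$. Take the disjoint union of $G$ and $H$, using two copies if $G=H$. Color it by $\mu$ and give $v$ and $w$ the same additional mark. We write $v\equiv w$ if 1-WL never separates $v$ and $w$. Otherwise, *node marking distinguishes* them. On graph level, a node invariant is compared through the multiset of its values.

**Neighborhood trees.** The nodes of the *unfolding tree* $F_i^v$ are the walks $(u_0,\dots,u_t)$ with $u_0=v$ and $t\le i$. Such a node has attribute $\mu(u_t)$ and parent $(u_0,\dots,u_{t-1})$. The *$k$-redundant neighborhood tree* $T^v_{i,k}$ of [1] is the subtree of walks satisfying

$$t\le \operatorname{dist}(v,u_t)+k .$$

It is finite even for $i=\infty$. As in [1], we measure expressivity by isomorphism $\simeq$ of rooted attributed trees, which is what tree canonization with injective aggregation computes.

## 4 The Limit of Neighborhood Trees

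We first state the characterization. We then study canonization as an iteration on partitions, use it to recover the mark, and show that the assumptions are essentially necessary.

**Theorem 1.** *There is a function $k_0(n)=O(n\log^2 n)$ such that the following holds for all vertices $v$ and $w$ of graphs with at most $n$ vertices.*

1. *If $v\equiv w$, then $T^v_{i,k}\simeq T^w_{i,k}$ for all $i$ and $k$.*
2. *If $T^v_{i,k}\simeq T^w_{i,k}$ for a single pair $(i,k)$ with $k\ge k_0(n)$ and $k+2\le i\le\infty$, then $v\equiv w$.*

The limit is not approached monotonically. Let $v$ lie on a triangle and $w$ on a 4-cycle. Their full $0$-NTs have heights one and two, respectively. Their full $1$-NTs both consist of two paths of length two joined at the root. Hence, four triangles and three 4-cycles are distinguished for $k=0$, but not for $k=1$.

### 4.1 Memoryless Refinement

Above the pruned levels, tree canonization performs the update

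$$c_{t+1}(u)=\big(\mu(u),\{\!\!\{c_t(x)\mid x\in N(u)\}\!\!\}\big).\tag{1}$$

For $c_0=\mu$, this is equivalent to 1-WL [1]. We need arbitrary initial colorings $c_0$ and call the resulting process *memoryless refinement*.

It need not stabilize. On the hexagon $\mathbb Z_6$ with uniform $\mu$, let $c_0$ single out the vertex $0$. From $t=2$ on, the partitions alternate between $\{0\},\{2,4\},\{1,3,5\}$ and $\{3\},\{1,5\},\{0,2,4\}$.

Let $\mathcal X_t$ be the space of the partition induced by $c_t$, and let $\mathcal X_\mu$ be that of $\mu$. By Eq. (1), $\mathcal X_{t+1}$ is the smallest partition space containing $\mathcal X_\mu$ and $A\mathcal X_t$.

**Theorem 2.** *There is a function $\kappa(n)=O(n\log^2 n)$ such that, for every graph with at most $n$ vertices and every $c_0$, we have $\mathcal X_{t+2}=\mathcal X_t$ for all $t\ge\kappa(n)$.*

Since the partitions are not monotone, we need another measure of progress. Let $\Pi_t$ be the orthogonal projection onto $\mathcal X_t$ and define

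$$Z_t=A\Pi_t,$$

with singular values $\sigma_1(t)\ge\dots\ge\sigma_n(t)$.

**Lemma 3.** *For every $t\ge0$ the following holds.*

1. *Column $w$ of $Z_t$ is $A\mathbf 1_C/|C|$, where $C$ is the class of $w$ under $c_t$. Its entries lie in $[0,1]$.*
2. *With $D_t=(I-\Pi_t)Z_{t+1}$, we have $Z_{t+1}^\top Z_{t+1}=Z_tZ_t^\top+D_t^\top D_t$. Hence, the rank and all singular values of $Z_t$ are non-decreasing in $t$.*
3. *If $\operatorname{ran}Z_{t+2}=\operatorname{ran}Z_t$, then $\mathcal X_{s+2}=\mathcal X_s$ for all $s>t$.*

*Proof.* The first claim holds because $\Pi_t$ averages over classes. Since $A\mathcal X_t\subseteq\mathcal X_{t+1}$, we have $Z_t=\Pi_{t+1}A\Pi_t$. Thus $Z_tZ_t^\top=Z_{t+1}^\top\Pi_tZ_{t+1}$, which gives the identity in the second claim. Monotonicity follows from the min-max principle. Finally, $\operatorname{ran}Z_t=A\mathcal X_t$ determines $\mathcal X_{t+1}$ and therefore all later spaces. ∎

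This already yields convergence with an explicit polynomial bound.

**Proposition 4.** *On a graph with $n$ vertices and $m$ edges, $\mathcal X_{t+2}=\mathcal X_t$ for all $t\ge 4nm+2$.*

*Proof.* The energy $\|Z_t\|_F^2$ is at most $\|A\|_F^2=2m$. In step $t$ it increases by

$$\|D_t\|_F^2=\sum_{C}\frac{\|(I-\Pi_t)A\mathbf 1_C\|^2}{|C|},$$

where $C$ ranges over the classes of $c_{t+1}$. An integer vector outside $\mathcal X_t$ takes two different values on some class, so its squared distance from $\mathcal X_t$ is at least $1/2$. Every nonzero increase is therefore at least $1/(2n)$, and $D_t=0$ for some $1\le t\le 4nm+1$.

For this $t$, the space $\mathcal X_t$ contains both $A\mathcal X_{t+1}$ and $\mathcal X_\mu$. It follows that $\mathcal X_{t+2}\subseteq\mathcal X_t$ and $\operatorname{ran}Z_{t+2}\subseteq\operatorname{ran}Z_t$. The rank does not decrease, so the ranges are equal and Lemma 3(3) applies. ∎

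To obtain Theorem 2, we must rule out long runs of tiny increases. We show that if the rank and the singular values nearly stall for a sufficiently large multiple of $\log n$ steps, then $Z_t$ follows a very smooth curve along times of equal parity. Its entries have denominators at most $n$, which forces them to agree with rational functions of $t$. The dynamics, however, converge exponentially, and a rational function can do so only if it is constant. Appendix A gives the complete proof.

### 4.2 Recovering the Mark

*Proof of Theorem 1.* Both notions depend only on the components of $v$ and $w$. We work in the disjoint union of these two components and set $k_0(n)=\kappa(2n)$. Let $\operatorname{dist}(u)$ be the distance from $u$ to $\{v,w\}$, and let $\delta(u)=\min\{\operatorname{dist}(u),\,i-k\}$. For integers $j\ge-\delta(u)$, define recursively

$$c_j(u)=\big(\mu(u),\{\!\!\{c_{j-1}(x)\mid x\in N(u),\ j-1\ge-\delta(x)\}\!\!\}\big).$$

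A walk of length $t$ from the root to $u$ belongs to the neighborhood tree exactly if $k-t\ge-\delta(u)$. In that case, $c_{k-t}(u)$ is the isomorphism type of the subtree below it. In particular,

$$T^v_{i,k}\simeq T^w_{i,k}\iff c_k(v)=c_k(w).$$

*Part 1.* Suppose that $v\equiv w$. Then $\{v,w\}$ is a class of an equitable partition refining $\mu$. The distance to this class, and thus $\delta$, is constant on every class. By induction on $j$, so is $c_j$ wherever it is defined. Hence, $c_k(v)=c_k(w)$.

*Part 2.* Now $\delta\ge0$, so $c_0,c_1,\dots$ are defined on all vertices and satisfy Eq. (1). By Theorem 2, there are spaces $\mathcal E_0$ and $\mathcal E_1$ with $\mathcal X_t=\mathcal E_{t\bmod 2}$ for all $t\ge k_0(n)$. Both contain $\mathcal X_\mu$, and $A$ maps each into the other. The map $A^2$ is injective on $\operatorname{ran}A$, so it maps $\mathcal E_b\cap\operatorname{ran}A$ bijectively onto itself. This gives a cancellation rule:

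$$x\in\operatorname{ran}A\ \text{ and }\ A^{2t}x\in\mathcal E_b\quad\Longrightarrow\quad x\in\mathcal E_b.\tag{2}$$

Since $A^{2t}\mathcal X_0\subseteq\mathcal X_{2t}$, it follows that $\mathcal X_0\cap\operatorname{ran}A\subseteq\mathcal E_0$.

Let $\rho=e_v+e_w$. The vectors $\mathbf 1-\rho$ and $\mathbf 1-\rho-A\rho$ indicate the vertices with $\operatorname{dist}\ge1$ and $\operatorname{dist}\ge2$, respectively. Because $i-k\ge2$, the numbers of nodes at depths one and two of the tree $c_0(u)$ are the entries at $u$ of

$$A(\mathbf 1-\rho)\qquad\text{and}\qquad A^2(\mathbf 1-\rho-A\rho).$$

For the second count, note that every neighbor of a vertex with $\operatorname{dist}\ge2$ has $\operatorname{dist}\ge1$, so the intermediate node is never pruned. Both vectors lie in $\mathcal X_0\cap\operatorname{ran}A$ and hence in $\mathcal E_0$. As $A\mathbf 1$ and $A^2\mathbf 1$ also lie in $\mathcal E_0$, we obtain

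$$A\rho\in\mathcal E_0\qquad\text{and}\qquad A^2\rho+A^3\rho\in\mathcal E_0.$$

The first statement gives $A^3\rho\in\mathcal E_0$, and the second then gives $A^2\rho\in\mathcal E_0$. Therefore $A^3\rho\in\mathcal E_1$, and Eq. (2) yields $A\rho\in\mathcal E_1$.

Consequently, $\mathcal E=\mathcal E_0\cap\mathcal E_1$ is an $A$-invariant partition space that contains $\mathcal X_\mu$ and $A\rho$. Since $\mathcal E\subseteq\mathcal X_k$ and $c_k(v)=c_k(w)$, the vertices $v$ and $w$ share a class of its partition. Splitting $\{v,w\}$ off this class gives the partition with space $\mathcal E+\mathbb R\rho$. This space is still $A$-invariant, because $A\rho\in\mathcal E$. We have found an equitable partition that refines the marked coloring and keeps $v$ and $w$ together. Thus $v\equiv w$. ∎

Using Proposition 4 in this proof gives the explicit threshold $k\ge4n'm'+2$, where $n'$ and $m'$ count the vertices and edges of both graphs together.

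### 4.3 Expressivity of k-NTs

For any two vertices or graphs, Theorem 1 shows that the set of values $k$ for which their full $k$-NTs distinguish them is either empty or contains every $k\ge k_0(n)$. A single tree of redundancy $k_0(n)$ and height $k_0(n)+2$ therefore determines the neighborhood trees of all heights and redundancies.

The limit also has a description by homomorphism counts. Zhang et al. [19, Sections 3.2 and 3.3] represent a vertex by the multiset of all stable 1-WL colors obtained after marking it. They prove that two vertices of connected graphs have the same representation exactly if they satisfy the homomorphism condition in the first item below. Two graphs have the same multiset of representations exactly if they satisfy the condition in the second item. Homomorphisms preserve attributes.

**Corollary 5.** *Let $G$ and $H$ be connected graphs with at most $n$ vertices, let $k\ge k_0(n)$, and let $i\ge k+2$.*

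1. *We have $T^v_{i,k}\simeq T^w_{i,k}$ if and only if $(G,v)$ and $(H,w)$ admit equally many root-preserving homomorphisms from every connected rooted graph $(J,x)$ for which $J-x$ is a forest.*
2. *The multisets of $k$-NTs of height $i$ of $G$ and $H$ agree if and only if $G$ and $H$ admit equally many homomorphisms from every graph that can be turned into a forest by deleting one vertex.*

*Proof.* By Theorem 1, it suffices to show that $v\equiv w$ holds exactly if the two marked graphs have the same multiset of stable colors. Equal multisets imply $v\equiv w$, since each contains only one marked color.

Conversely, let $v\equiv w$. The stable class $\{v,w\}$ has equally many vertices in $G$ and $H$. By double counting the edges between two adjacent classes, this property passes from a class to its neighbors. By connectivity, it holds for all classes. ∎

### 4.4 Necessary Height and Redundancy

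The proof of Theorem 1 used two pruned levels. Both are needed.

**Proposition 6.** *For every even $k$, the $k$-NTs of height $k+1$ do not distinguish a vertex of the 4-cycle from a vertex of the hexagon, although node marking does.*

*Proof.* At height $k+1$, only closed walks of length $k+1$ are pruned, and bipartite graphs have none. Both trees are thus complete binary trees. The full $0$-NTs have different heights, so node marking distinguishes the vertices by Theorem 1(1). ∎

The redundancy must grow linearly, even for graphs that 1-WL does not distinguish.

**Proposition 7.** *For every $k$, there are two connected, 1-WL-equivalent graphs with $4k+15$ vertices that node marking distinguishes, but whose multisets of $k$-NTs agree for every height.*

*Proof.* Let $h=k+2$ and $\ell=2h+3$. The *rim* of $G$ is a cycle of length $2\ell$, and the rim of $H$ consists of two cycles of length $\ell$. Each graph has one further vertex, the *apex*, which is adjacent to its entire rim. Attributes are uniform. The partition of the union into apexes and rim vertices is equitable. Hence, the graphs are 1-WL-equivalent and their apexes are $\equiv$-equivalent.

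Let $v\in V(G)$ and $w\in V(H)$ be rim vertices. After marking them, the stable color of a rim vertex determines its distance from the mark within the rim. The distance $\ell$ occurs in $G$ but not in $H$. By the proof of Corollary 5, $v\not\equiv w$. Thus node marking distinguishes the graphs.

It remains to show that $v$ and $w$ have isomorphic $k$-NTs. Label each vertex by its graph distance from $v$ or $w$, which is $0$, $1$ or $2$. The $k$-NTs have height at most $h$ and are determined by the labeled unfolding trees of height $h$. It therefore suffices to show that $h$ iterations of 1-WL on these labels do not separate $v$ and $w$.

Pair the rim vertices at offsets $-(h+1),\dots,h+1$ from $v$ with those at the same offsets from $w$. Within $h$ steps along the rim, paired vertices see the same label sequence, because all offsets involved have absolute value at most $\ell-2$. The remaining rim vertices see only the label $2$ within $h$ steps, and we pair them arbitrarily.

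After $t\le h$ iterations, the color of a rim vertex is determined by its label sequence within $t$ steps and by the earlier colors of the apex. The color of the apex is determined by its previous color and the previous multiset of rim colors. By induction on $t$, the apexes have equal colors, and so do all paired vertices. ∎

## 5 Conclusion

We have shown that pruning redundant walks and marking the root are equivalent in the limit, and that the redundancy needed for this lies between $\Omega(n)$ and $O(n\log^2 n)$. The result is structural. The constant in our near-linear bound is very large, and for the values $k\in\{0,1\}$ used in practice, node marking is only an upper bound. We leave open whether the logarithmic factors can be removed, and which finite sets of values $k$ can fail on a pair that node marking distinguishes.

## References

[1] F. Bause, S. Moustafa, J. Langguth, W. N. Gansterer, N. M. Kriege. On the two sides of redundancy in graph neural networks. arXiv:2310.04190, 2023.

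[2] F. Bause, C. Permann, N. M. Kriege. Approximating the graph edit distance with compact neighborhood representations. arXiv:2312.04123, 2023.

[3] E. Bombieri, J. Pila. The number of integral points on arcs and ovals. *Duke Math. J.* 59, 1989.

[4] R. Chen, S. Zhang, L. H. U, Y. Li. Redundancy-free message passing for graph neural networks. *NeurIPS*, 2022.

[5] S. Döring, D. Neuen. The classical Weisfeiler-Leman algorithm stabilizes in $O(n)$ rounds. arXiv:2609.17364, 2026.

[6] F. Frasca, B. Bevilacqua, M. M. Bronstein, H. Maron. Understanding and extending subgraph GNNs by rethinking their symmetries. *NeurIPS*, 2022.

[7] E. Goles, J. Olivos. Periodic behaviour of generalized threshold functions. *Discrete Math.* 30, 1980.

[8] E. Goles-Chacc, F. Fogelman-Soulié, D. Pellegrin. Decreasing energy functions as a tool for studying threshold networks. *Discrete Appl. Math.* 12, 1985.

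[9] S. Kiefer, B. D. McKay. The iteration number of colour refinement. *ICALP*, 2020.

[10] M. Lichter, I. Ponomarenko, P. Schweitzer. Walk refinement, walk logic, and the iteration number of the Weisfeiler-Leman algorithm. *LICS*, 2019.

[11] G. Michel, G. Nikolentzos, J. Lutzeyer, M. Vazirgiannis. Path neural networks: Expressive and accurate graph neural networks. *ICML*, 2023.

[12] C. Morris, M. Ritzert, M. Fey, W. L. Hamilton, J. E. Lenssen, G. Rattan, M. Grohe. Weisfeiler and Leman go neural: Higher-order graph neural networks. *AAAI*, 2019.

[13] G. Pólya. Über ganzwertige ganze Funktionen. *Rend. Circ. Mat. Palermo* 40, 1915.

[14] C. Qian, G. Rattan, F. Geerts, C. Morris, M. Niepert. Ordered subgraph aggregation networks. *NeurIPS*, 2022.

[15] G. Rattan, T. Seppelt. Weisfeiler-Leman and graph spectra. *SODA*, 2023.

[16] K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.

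[17] J. You, J. Gomes-Selman, R. Ying, J. Leskovec. Identity-aware graph neural networks. *AAAI*, 2021.

[18] B. Zhang, G. Feng, Y. Du, D. He, L. Wang. A complete expressiveness hierarchy for subgraph GNNs via subgraph Weisfeiler-Lehman tests. *ICML*, 2023.

[19] B. Zhang, J. Gai, Y. Du, Q. Ye, D. He, L. Wang. Beyond Weisfeiler-Lehman: A quantitative framework for GNN expressiveness. *ICLR*, 2024.

## A Near-Linear Convergence of Memoryless Refinement

We prove Theorem 2. Graphs without edges are stable after one iteration, so we assume that the graph has $n\ge2$ vertices and at least one edge. Without optimizing constants, we fix

$$d=\lceil\log_2n\rceil,\quad K=2^{68},\quad L=7d,\quad R=KL,\quad \tau=K^{-d},\quad \eta=\frac1{28K}.$$

Note that $4\eta R=d$. We use the potential

$$\Phi(t)=\ln\det\big(I+\tau^{-2}Z_t^\top Z_t\big)=\sum_{i=1}^n\ln\big(1+\sigma_i(t)^2/\tau^2\big).$$

By Lemma 3, each summand is non-decreasing. Since $\sigma_i(t)\le n$, we have $0\le\Phi(t)=O(n\log n)$.

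A *window* is an interval $\{t_0,\dots,t_0+4R+1\}$. It is *quiet* if the rank of $Z_t$ is constant on it and $\Phi$ increases by at most $\eta$ across it.

**Proposition 8.** *Every quiet window contains a time $t$ with $Z_{t+2}=Z_t$.*

*Proof of Theorem 2 from Proposition 8.* Cover the time axis by consecutive windows that share their endpoints. The rank increases in at most $n$ of them, and $\Phi$ increases by more than $\eta$ in $O(n\log n)$ of them. Each window has length $O(\log n)$, so a quiet window ends by time $O(n\log^2n)$. Now apply Lemma 3(3). ∎

For the rest of the appendix we fix a quiet window. Since the initial coloring is arbitrary, we may assume $t_0=0$.

### A.1 Reduction to a Linear Iteration

We represent an $r$-dimensional subspace $U$ by the wedge product $\zeta\in\bigwedge^r\mathbb R^V$ of a basis. The symmetric operator $\bigwedge^rA$ maps $\zeta$ to a representative of $AU$ whenever $A$ is injective on $U$. Let $\iota_x$ be the interior product with $x\in\mathbb R^V$, that is, the adjoint of $x\wedge\cdot\,$. Its norm is at most $\|x\|$. Expanding in an orthonormal basis of $U$ shows that the orthogonal projection $Q$ onto $U$ satisfies

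$$\|\zeta\|^2\,x^\top Qy=\langle\iota_x\zeta,\iota_y\zeta\rangle.\tag{3}$$

Let $r$ be the number of singular values of $Z_0$ that are at least $\tau$. We have $r\ge1$, since $\sigma_1(0)\ge\|A\mathbf 1\|/\sqrt n\ge\tau$. Let $U_0\subseteq\mathcal X_0$ be the span of the corresponding right singular vectors, and put $U_t=A^tU_0\subseteq\mathcal X_t$. All these spaces have dimension $r$, because $A$ is injective on $U_0$ and on $\operatorname{ran}A$.

Let $Q_t$ be the orthogonal projection onto $U_t$, let $\omega$ represent $U_0$, and let $M=\bigwedge^rA$. Then

$$\alpha_t=\|M^{t+1}\omega\|^2/\|M^t\omega\|^2$$

is the square of the factor by which $A$ scales volume on $U_t$. In particular, $\alpha_0=\prod_{i\le r}\sigma_i(0)^2$.

**Lemma 9.** *For $1\le t\le4R+1$, we have $\alpha_0\le\alpha_t\le e^{2\eta}\alpha_0$ and, in operator norm, $\|Z_t-AQ_t\|\le2\tau$.*

*Proof.* The function $(\tau^2+x)^2/x$ is increasing for $x\ge\tau^2$. Hence,

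$$\frac{\sigma_i(t)^2}{\sigma_i(0)^2}\le\left(\frac{\tau^2+\sigma_i(t)^2}{\tau^2+\sigma_i(0)^2}\right)^{2}\qquad\text{for }i\le r.$$

With the convention $\sigma_{n+1}=0$, quietness therefore gives, throughout the window,

$$\prod_{i\le r}\sigma_i(t)^2\le e^{2\eta}\alpha_0\qquad\text{and}\qquad\sigma_{r+1}(t)^2\le2e^\eta\tau^2.\tag{4}$$

On $\mathcal X_t$, the map $A$ agrees with $Z_t$. It thus scales $j$-dimensional volume there by at most $\sigma_1(t)\cdots\sigma_j(t)$. For $j=r$, this proves the upper bound on $\alpha_t$. For the lower bound, symmetry of $M$ and the Cauchy-Schwarz inequality give $\|M^{t+1}\omega\|^2\le\|M^t\omega\|\,\|M^{t+2}\omega\|$, so $\alpha_t$ is non-decreasing.

Let $Y_t=\mathcal X_t\cap U_t^\perp$. Since $\Pi_t-Q_t$ is the projection onto $Y_t$, it remains to show $\|Ay\|\le2\tau$ for all unit vectors $y\in Y_t$.

First let $x\in Y_{t-1}$ be a unit vector. The volume bound on $U_{t-1}+\mathbb Rx$ reads

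$$\alpha_{t-1}\|(I-Q_t)Ax\|^2\le\prod_{i\le r+1}\sigma_i(t-1)^2.$$

By Eq. (4), the map $(I-Q_t)A$ has norm at most $\beta$ on $Y_{t-1}$, where $\beta^2=2e^{3\eta}\tau^2$.

Now let $y\in Y_t$ be a unit vector and put $x'=Z_{t-1}^\top y=\Pi_{t-1}Ay$. As $y\perp AU_{t-1}$, we have $x'\in Y_{t-1}$. Hence,

$$\|x'\|^2=\langle y,Ax'\rangle=\langle y,(I-Q_t)Ax'\rangle\le\beta\|x'\|,$$

and so $\|Z_{t-1}^\top y\|\le\beta$.

Finally, consider $B=\tau^2I+Z_{t-1}Z_{t-1}^\top$ and $B'=\tau^2I+Z_t^\top Z_t$. By Lemma 3(2), all eigenvalues of $B^{-1/2}B'B^{-1/2}$ are at least one. Their product is $e^{\Phi(t)-\Phi(t-1)}\le e^\eta$, so $B'\preceq e^\eta B$. Evaluating at $y$ gives

$$\tau^2+\|Ay\|^2\le e^\eta(\tau^2+\beta^2)\le5\tau^2.\qquad∎$$

### A.2 Approximation by Polynomials

We consider every second step from the middle of the window on, and write $Z[s]=Z_{2R+1+2s}$ for $s\in\{0,\dots,L\}$. Let $\varepsilon=2^{-62d}$. We call a function on $\{0,\dots,L\}$ *smooth* if it is uniformly within $\varepsilon$ of a real polynomial of degree at most $2d$.

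**Lemma 10.** *There is a smooth function $a(s)\ge1$ such that every entry of $a(s)Z[s]$ is smooth.*

*Proof.* For integers $|s|\le R$, the space $U_{2R+1+2s}$ is represented by

$$\zeta(s)=\frac{M^{2R+1+2s}\omega}{\alpha_0^{s}\,\|M^{2R+1}\omega\|}.$$

Set $a(s)=\|\zeta(s)\|^2$. For $s\ge0$, this is a product of $2s$ ratios $\alpha_t/\alpha_0$, so Lemma 9 gives $1\le a(s)\le e^{4\eta R}=e^d$. For $s<0$, it is the reciprocal of such a product, so $a(s)\le1$.

Decomposing along the eigenspaces of $M$ with eigenvalues $\lambda\ne0$, we can write

$$\zeta(s)=\sum_\lambda e^{\xi_\lambda s}\gamma_\lambda,\qquad\xi_\lambda=\ln(\lambda^2/\alpha_0),$$

with pairwise orthogonal vectors $\gamma_\lambda$. They satisfy

$$\sum_\lambda e^{2R|\xi_\lambda|}\|\gamma_\lambda\|^2\le a(R)+a(-R)\le2e^d.$$

For $0\le s\le L=R/K$, the Taylor remainder of the exponential obeys

$$\sum_{i\ge d}\frac{|\xi s|^i}{i!}\le K^{-d}e^{R|\xi|}.$$

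Truncating each exponential therefore yields a vector polynomial $\tilde\zeta$ of degree less than $d$ such that, for $s\in\{0,\dots,L\}$,

$$\|\zeta(s)-\tilde\zeta(s)\|\le\sqrt2\,e^{d/2}K^{-d}\qquad\text{and}\qquad\|\zeta(s)\|+\|\tilde\zeta(s)\|\le3e^{d/2}.$$

For any operator $B$ of norm at most $n$, the function $\langle\zeta(s),B\zeta(s)\rangle$ is thus within $5ne^dK^{-d}$ of a polynomial of degree at most $2d$.

For $B=I$, this function is $a(s)$. For $B=\iota_{Ae_u}^\top\iota_{e_w}$, it is $a(s)(AQ_{2R+1+2s})_{uw}$ by Eq. (3). By Lemma 9, the latter differs from $a(s)Z[s]_{uw}$ by at most $2\tau e^d$. The total error is at most $7(2e/K)^d\le(64/K)^d=\varepsilon$. ∎

### A.3 From Approximation to Exact Identities

We now use that the columns of $Z[s]$ have small denominators.

**Lemma 11.** *For every vertex $w$, there are a nonzero polynomial $g_w$ and a vector polynomial $p_w$, both of degree at most $3d$, such that*

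$$g_w(s)\,Z[s]e_w=p_w(s)\qquad\text{for all }s\in\{0,\dots,L\}.$$

*Proof.* By Lemma 3(1), there are positive integers $q_s\le2^d$ for which $q_sZ[s]e_w$ is integral. Consider the polynomials $h(s)=\sum_{i=0}^dh_i\binom si$ with $h_i\in\{0,\dots,2^{49d}\}$. There are more than $(2^{7d})^{L+1}$ of them.

Assign to each the vector of fractional parts of $h(s)a(s)/q_s$ for $s=0,\dots,L$, and divide $[0,1)^{L+1}$ into cubes of side $2^{-7d}$. Two polynomials fall into the same cube. Their difference, again called $h$, is a nonzero integer-valued polynomial of degree at most $d$ with $|h(s)|\le2^{49d}2^L=2^{56d}$ on $\{0,\dots,L\}$. Moreover, there are integers $g(s)$ with

$$q_s\mid g(s)\qquad\text{and}\qquad|g(s)-h(s)a(s)|\le q_s2^{-7d}\le2^{-6d}.$$

The sequences $g(s)$ and $g(s)Z[s]_{uw}$, for $u\in V$, are integral. By Lemma 10 and $0\le Z[s]_{uw}\le1$, each is within

$$2^{-6d}+2^{56d}\varepsilon=2^{1-6d}$$

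of a polynomial of degree at most $3d$. Their finite differences of order $3d+1$ are therefore integers of absolute value at most $2^{3d+1}2^{1-6d}<1$, and so they vanish. Hence, each sequence agrees on $\{0,\dots,L\}$ with a polynomial of degree at most $3d$. These polynomials are $g_w$ and the entries of $p_w$.

Finally, $h(s)\ne0$ for some $s\le d$. For this $s$ we have $|h(s)a(s)|\ge1$, and so $g(s)\ne0$. ∎

### A.4 Proof of Proposition 8

*The matrices define projections.* Let $W_t=\operatorname{ran}Z_t=A\mathcal X_t$. We have $W_{t-1}\subseteq\mathcal X_t$ and thus $AW_{t-1}\subseteq W_t$. The rank is constant and $A$ is injective on its range, so

$$W_t=AW_{t-1}\qquad\text{for }1\le t\le4R+1.$$

It follows that $\mathcal X_t$ is the orthogonal sum of $W_{t-1}$ and $\mathcal X_t\cap\ker A$. Let $A^+$ be the pseudoinverse of $A$, so that $A^+A$ is the orthogonal projection onto $\operatorname{ran}A$. Then $A^+Z_t$ is the orthogonal projection onto $W_{t-1}$. For $s=0,\dots,L-1$, the matrices $P[s]=A^+Z[s]$ therefore satisfy

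$$P[s]^\top P[s]=P[s]\qquad\text{and}\qquad(I-P[s+1])^\top A^2P[s]=0.\tag{5}$$

*The identities extend beyond the window.* Let $\hat P(s)$ be the matrix of rational functions whose column $w$ is $A^+p_w(s)/g_w(s)$. Multiply the $(u,w)$-entry of the first identity in Eq. (5) by $g_u(s)g_w(s)$, and that of the second by $g_u(s+1)g_w(s)$. By Lemma 11, we obtain

$$\begin{aligned}
\big(A^+p_u(s)\big)^\top A^+p_w(s)&=g_u(s)\,e_u^\top A^+p_w(s),\\
\big(g_u(s+1)e_u-A^+p_u(s+1)\big)^\top A^2A^+p_w(s)&=0.
\end{aligned}$$

These are polynomial equations of degree at most $6d$ that hold at $L=7d$ points. Hence, they hold identically. Consequently, $\hat P$ satisfies Eq. (5) for all real $s\ge s_0$, where $s_0$ exceeds every real zero of every $g_w$.

*The rational functions are constant.* For $s\ge s_0$, the matrix $\hat P(s)$ is an orthogonal projection onto a subspace of $\operatorname{ran}A$. Its trace is continuous and integral, so its rank is a constant $r'$. The second identity then gives

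$$\operatorname{ran}\hat P(s_0+j)=A^{2j}\operatorname{ran}\hat P(s_0)\qquad\text{for }j=0,1,2,\dots$$

If $r'=0$, then $\hat P=0$. Otherwise, let $\zeta$ represent $\operatorname{ran}\hat P(s_0)$ and decompose it along the eigenspaces of the positive semidefinite operator $(\bigwedge^{r'}A)^2$. The largest eigenvalue $\nu$ that occurs is positive, and $\nu^{-j}(\bigwedge^{r'}A)^{2j}\zeta$ converges exponentially fast to a nonzero limit. By Eq. (3), every entry of $\hat P(s_0+j)$ also converges exponentially fast. A nonconstant rational function approaches a finite limit only at a polynomial rate. Hence, $\hat P$ is constant.

*The zeros of $g_w$ are no exception.* Fix vertices $u$ and $w$, and let $z=(A\hat P)_{uw}$. Since $Z[s]=AP[s]$, we have $Z[s]_{uw}=z$ whenever $g_w(s)\ne0$. This covers at least $4d+1$ values in $\{0,\dots,L\}$. In particular, $z\in[0,1]$ is a fraction with denominator at most $n$.

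By Lemma 10, the function $f(s)=a(s)(Z[s]_{uw}-z)$ is within $2\varepsilon$ of a polynomial $\tilde f$ of degree at most $2d$. Choose integers $x_0<\dots<x_{2d}$ in $\{0,\dots,L\}$ at which $f$ vanishes. Since $\prod_{j\ne i}|x_i-x_j|\ge i!\,(2d-i)!$, Lagrange interpolation gives, for $0\le s\le L$,

$$|\tilde f(s)|\le2\varepsilon\sum_{i=0}^{2d}\frac{L^{2d}}{i!\,(2d-i)!}=2\varepsilon\,\frac{(2L)^{2d}}{(2d)!}\le2\varepsilon\,e^{2L}\le2^{1-41d}.$$

Because $a(s)\ge1$, it follows that

$$|Z[s]_{uw}-z|\le|f(s)|\le2^{2-41d}<n^{-2}.$$

Distinct fractions with denominators at most $n$ differ by at least $n^{-2}$. Thus $Z[s]_{uw}=z$ for all $s\in\{0,\dots,L\}$. As $u$ and $w$ were arbitrary, $Z[0]=Z[1]$, that is, $Z_{2R+1}=Z_{2R+3}$. ∎
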